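# An Elementary Proof of the Performance Guarantee for Non-monotonic Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm of Xu, Jin, Ye, Lyu and King (2009), which selects $m$ features for a support vector machine by rounding a multiple kernel learning relaxation. Their main theorem bounds its approximation ratio by $1/(1-\sigma_{\max}(M^{-1/2}BM^{-1/2}))$. Here $M$ is the regularized kernel matrix of the relaxed solution, assumed positive definite, and $B$ is the contribution of the features tied at the selection threshold. We give a short proof that moves weight between two features and then rescales one vector. It invokes no duality theorem, minimax theorem or KKT conditions. The printed statement needs one correction: the label factor $yy^\top$ that appears in $M$ must also appear in $B$. We show that the statement is false without this factor. We also show that, when ties may be broken arbitrarily, the corrected bound is the best possible for every value of $\sigma_{\max}$ in $(0,1)$.

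## 1. Introduction

Choosing the best $m$ out of $d$ features for a classifier is a combinatorial problem. A common shortcut is to rank the features once and keep the first $m$. The selected sets are then nested as $m$ grows, although the optimal sets need not be. Xu et al. (2009) avoid this restriction by computing scores that depend on $m$. Their scores come from a convex relaxation based on multiple kernel learning (MKL) (Lanckriet et al., 2004). Their Theorem 6 bounds the loss incurred by keeping the $m$ highest scores.

Relaxations of this kind are usually analyzed through convex duality. Xu et al. (2009) rewrite the relaxation as a semidefinite program, pass to its dual, and read the structure of the solution from the KKT conditions. Pilanci et al. (2015) study when Boolean relaxations of sparse learning problems are exact. Bertsimas et al. (2019, Section 2.2.1) derive exactness in the absence of ties from Sion's minimax theorem. Yi and Li (2026) use the $k$-support norm and subgradient optimality conditions to obtain approximation ratios for different rounding algorithms in sparse ridge regression.

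In this paper, we prove the guarantee directly from the definitions. We first show that the relaxed solution puts no weight on a feature whose score is below the threshold. Rounding therefore retains at least a fraction $c=1-\sigma_{\max}$ of the matrix $M$. Multiplying the SVM variable by $c$ then gives the guarantee in one line. The only analytic tools are compactness and the uniqueness of the maximizer of a strictly concave function. In particular, the link between the relaxation and the program solved by the algorithm is proved here, not cited.

The individual devices are classical. Our perturbation step is the argument behind Danskin's theorem (Danskin, 1966), and differentiability results of that type are standard in MKL (Rakotomamonjy et al., 2008). Our choice of threshold comes from the linear programming description of the sum of the $m$ largest numbers (Ogryczak & Tamir, 2003). Rescaling the SVM variables is the usual way to trade a scaling of the kernel for a scaling of the box constraint; see, for example, the proof of Proposition 2 in (J. Xu et al., 2026). Our contribution is to show that these devices suffice for the whole guarantee.

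Two qualifications are needed. First, we prove the theorem with the label factor restored in $B$, because the formula as printed is false. Second, Xu et al. (2009) defer their proof to a long version, which we have not been able to consult; the same applies to the follow-up paper (Yang et al., 2015). Our claim of simplicity thus rests on a comparison with the duality-based developments described above, and not with the text of that proof.

Section 2 contains the complete proof. Section 3 gives examples on sharpness and on the label factor, and Section 4 concludes.

## 2. Performance Guarantee via Exchange and Rescaling

Let $x_1,\dots,x_d\in\mathbb R^N$ list the values of the $d$ features on $N$ training examples. Let $y\in\{-1,1\}^N$ be the labels, with both classes present. Fix an integer $1\le m\le d$ and constants $C>0$ and $\tau\ge0$. We write $e$ for an all-ones vector, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite order.

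Feature $i$ has the kernel $K_i=x_ix_i^\top$. Its labelled kernel and its score are
$$
H_i=K_i\circ(yy^\top)=(x_i\circ y)(x_i\circ y)^\top\succeq0,\qquad s_i(\alpha)=\alpha^\top H_i\alpha .
$$
The feature weights and the SVM variables range over the compact convex sets
$$
\Delta=\{q\in[0,1]^d:e^\top q=m\},\qquad D=\{\alpha\in[0,C]^N:y^\top\alpha=0\}.
$$
For $q\in\Delta$, the margin error $\omega(q)$ is defined by
$$
M(q)=\tau I+\sum_{i=1}^d q_iH_i,\qquad f(q,\alpha)=2e^\top\alpha-\alpha^\top M(q)\alpha,\qquad \omega(q)=\max_{\alpha\in D}f(q,\alpha).
\tag{1}
$$
We have $\omega(q)>0$, since $D$ contains a nonzero vector and $f(q,\cdot)$ is positive on its small positive multiples.

The *combinatorial problem* minimizes $\omega$ over $\Delta\cap\{0,1\}^d$, and the *relaxed problem* minimizes it over $\Delta$. Let $\tilde p$ and $p^*$ be any optimal solutions of these two problems, respectively. Then $\omega(p^*)\le\omega(\tilde p)$.

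The method of Xu et al. (2009) is based on the quadratically constrained program
$$
\begin{aligned}
\max_{\alpha,\lambda,\gamma}\quad&2e^\top\alpha-\tau\alpha^\top\alpha-m\lambda-e^\top\gamma\\
\text{s.t.}\quad&\alpha\in D,\quad\gamma\ge0,\quad s_i(\alpha)\le\lambda+\gamma_i\quad(1\le i\le d).
\end{aligned}
\tag{2}
$$

> **Algorithm 1** (Xu et al., 2009)
>
> - Find an optimal solution $(\alpha,\lambda,\gamma)$ of (2).
> - Select $m$ features with the largest scores $s_i(\alpha)$, breaking ties arbitrarily.
> - Return the indicator vector $p$ of the selected features.

Let $\mathcal A$, $\mathcal B$ and $\mathcal C$ be the sets of features whose scores are respectively above, equal to, and below the $m$-th largest score. The algorithm selects all of $\mathcal A$ and none of $\mathcal C$.

Put $M=M(p^*)$. The guarantee involves $M^{-1/2}$, so we assume throughout that $M$ is positive definite. This is automatic when $\tau>0$. The function $f(p^*,\cdot)$ is then strictly concave and has a unique maximizer on $D$, which we call $a$. The following lemma shows that $p^*$ fills the features in the order of the scores used by the algorithm.

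**Lemma 1.**

*(i) If $p_i^*>0$ and $p_j^*<1$, then $s_i(a)\ge s_j(a)$.*

*(ii) Problem (2) has an optimal solution, and every optimal solution has $\alpha=a$.*

*Proof.* (i) We may assume $i\ne j$. Starting from $p^*$, move a small weight $\varepsilon>0$ from feature $i$ to feature $j$. This gives a point $q_\varepsilon\in\Delta$. Let $a_\varepsilon$ maximize $f(q_\varepsilon,\cdot)$ on $D$. Then
$$
\omega(p^*)\le\omega(q_\varepsilon)=f(p^*,a_\varepsilon)+\varepsilon\bigl(s_i(a_\varepsilon)-s_j(a_\varepsilon)\bigr).
\tag{3}
$$
Since $f(p^*,a_\varepsilon)\le\omega(p^*)$, we get $s_i(a_\varepsilon)\ge s_j(a_\varepsilon)$. By compactness, $a_\varepsilon$ converges along some sequence $\varepsilon\to0$. By (3), the limit maximizes $f(p^*,\cdot)$, so it equals $a$. Hence $s_i(a)\ge s_j(a)$.

(ii) Every feasible point of (2) satisfies
$$
\sum_ip_i^*s_i(\alpha)\le\sum_ip_i^*(\lambda+\gamma_i)\le m\lambda+e^\top\gamma .
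\tag{4}
$$
Its objective value is therefore at most $f(p^*,\alpha)$, which is less than $\omega(p^*)$ unless $\alpha=a$. It remains to attain the value $\omega(p^*)$. Take the feasible point
$$
\alpha=a,\qquad\lambda=\min\{s_i(a):p_i^*>0\},\qquad\gamma_j=\max\{s_j(a)-\lambda,0\}.
$$
The first inequality in (4) is an equality by the choice of $\lambda$ and $\gamma$. So is the second, because $\gamma_j>0$ forces $p_j^*=1$ by (i). The objective value is thus $f(p^*,a)=\omega(p^*)$. $\square$

We now obtain Theorem 6 of Xu et al. (2009), with the label factor included in $B$.

**Theorem 2.** *Suppose that $M=M(p^*)$ is positive definite, and let*
$$
B=\sum_{j\in\mathcal B}p_j^*\,K_j\circ(yy^\top),\qquad\sigma=\sigma_{\max}(M^{-1/2}BM^{-1/2}),
$$
*where $\sigma_{\max}$ denotes the largest eigenvalue. Then $0\le\sigma\le1$, and every output $p$ of Algorithm 1 satisfies*
$$
\frac{\omega(p)}{\omega(\tilde p)}\le\frac{\omega(p)}{\omega(p^*)}\le\frac1{1-\sigma},
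\tag{5}
$$
*where the right side is read as $+\infty$ if $\sigma=1$.*

*Proof.* By Lemma 1(ii), the algorithm ranks the scores $s_i(a)$. Suppose that some $i\in\mathcal C$ had $p_i^*>0$. Lemma 1(i) would then give $p_j^*=1$ for all $m$ selected features, so that $e^\top p^*>m$. Hence $p^*$ vanishes on $\mathcal C$.

Since $0\preceq B\preceq M$, the number $c=1-\sigma$ lies in $[0,1]$. The definition of $\sigma$ gives $B\preceq\sigma M$, and all of $\mathcal A$ is selected. Therefore
$$
cM\preceq M-B=\tau I+\sum_{j\in\mathcal A}p_j^*H_j\preceq M(p).
\tag{6}
$$
For every $\alpha\in D$ we also have $c\alpha\in D$, and (6) yields
$$
c\,f(p,\alpha)\le2e^\top(c\alpha)-(c\alpha)^\top M(c\alpha)=f(p^*,c\alpha)\le\omega(p^*).
$$
Maximizing over $\alpha$ gives $c\,\omega(p)\le\omega(p^*)\le\omega(\tilde p)$. $\square$

**Remark.** If $\tau>0$, then $M-B\succeq\tau I$, so $\sigma<1$ and the bound is finite. The proof never uses the rank of $K_i$, so it applies to arbitrary positive semidefinite base kernels.

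**Remark.** Only the tied features that are discarded need to be counted. Let $B_0=\sum_{j\in\mathcal B,\ p_j=0}p_j^*H_j$. Then $B_0\preceq B$ and $M-B_0\preceq M(p)$, so the same proof gives (5) with $B_0$ in place of $B$. If no tie has to be broken, then $B_0=0$ and $p$ is optimal. This recovers, in the present setting, the sufficient condition for exactness in (Pilanci et al., 2015; Bertsimas et al., 2019).

## 3. Examples

This section is not needed for the proof. Both subsections use $N=4$, $\tau=C=1$, $y=(1,1,-1,-1)^\top$, and the orthonormal basis
$$
u=e/2,\qquad v=(1,-1,1,-1)^\top/2,\qquad h=u\circ y,\qquad w=v\circ y .
$$
We specify each feature by $z_i=x_i\circ y$, so that $H_i=z_iz_i^\top$. Every $z_i$ will be orthogonal to $w$. Two observations make the examples easy to check.

First, let $G(q)$ be the $2\times2$ matrix of the quadratic form $M(q)$ on the pair $(u,v)$. On the hyperplane $y^\top\alpha=0$, the function $f(q,\cdot)$ is maximized at $\xi u+\eta v$, where
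$$
G(q)(\xi,\eta)^\top=(2,0)^\top .
$$
If $|\eta|\le\xi\le2-|\eta|$, this point lies in $D$ and $\omega(q)=2\xi$.

Second, suppose that $\alpha$ maximizes $f(q,\cdot)$ on $D$, and that $q$ is the indicator of $m$ features with the largest scores at $\alpha$. Then $\omega(q')\ge f(q',\alpha)\ge f(q,\alpha)=\omega(q)$ for all $q'\in\Delta$. Thus $q$ solves both the relaxed and the combinatorial problem.

### 3.1. Sharpness of the Bound

**Proposition 3.** *For every $\sigma_0\in(0,1)$, there are instances with $\sigma=\sigma_0$ on which, for a suitable breaking of ties, $\omega(p)/\omega(\tilde p)$ is arbitrarily close to $1/(1-\sigma_0)$.*

*Proof.* Put $\rho=1/(1-\sigma_0)$. For small $t>0$, let $r=\sqrt{\rho-1-t^2}$ and take
$$
d=2,\qquad m=1,\qquad z_1=ru+tv,\qquad z_2=v/t .
$$
For $q=(1,0)$ we find
$$
G(q)=\begin{pmatrix}1+r^2&rt\\rt&1+t^2\end{pmatrix},\qquad(\xi,\eta)=\frac2\rho\,(1+t^2,\,-rt).
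$$
This gives a point of $D$ when $t$ is small, and both scores there equal $(2r/\rho)^2$. We may therefore take $p^*=\tilde p=(1,0)$, with $\omega(\tilde p)=4(1+t^2)/\rho$. Here $B=z_1z_1^\top$ and $M=I+B$, so $\sigma=(\rho-1)/\rho=\sigma_0$.

By Lemma 1(ii), the algorithm sees the same tie and may return $p=(0,1)$. For this vector, $(\xi,\eta)=(2,0)$ and $\omega(p)=4$. The ratio is $\rho/(1+t^2)$, which tends to $\rho$ as $t\to0$. $\square$

### 3.2. Necessity of the Label Factor

The printed statement pairs the labelled matrix $M$ with the unlabelled matrix $B'=\sum_{j\in\mathcal B}p_j^*K_j$. Removing the labels from both $M$ and $B$ would be harmless, since it conjugates both by the orthogonal matrix $\operatorname{diag}(y)$. Removing them from $B$ alone makes the bound false, even when it is finite and positive.

**Proposition 4.** *There is an instance with $\sigma'=\sigma_{\max}(M^{-1/2}B'M^{-1/2})<1$ on which, for a suitable breaking of ties, $\omega(p)/\omega(\tilde p)>1/(1-\sigma')$.*

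*Proof.* Take
$$
d=3,\qquad m=2,\qquad z_1=u+v/2,\qquad z_2=2v,\qquad z_3=u+7h .
$$
For $q=(1,0,1)$ we find
$$
G(q)=\begin{pmatrix}3&1/2\\1/2&5/4\end{pmatrix},\qquad(\xi,\eta)=(5/7,\,-2/7).
$$
The scores are $16/49$, $16/49$ and $25/49$. We may therefore take $p^*=\tilde p=(1,0,1)$, with $\omega(\tilde p)=10/7$ and $\mathcal B=\{1,2\}$. The algorithm may return $p=(0,1,1)$, for which $G(p)=\operatorname{diag}(2,5)$ and $\omega(p)=2$. The ratio is $7/5$.

On the other hand, $B'=x_1x_1^\top$ with $x_1=h+w/2$. The matrix $M=I+z_1z_1^\top+z_3z_3^\top$ satisfies $Mw=w$ and $M(-5u+2v+2h)=65h$. Hence
$$
\sigma'=x_1^\top M^{-1}x_1=\frac2{65}+\frac14=\frac{73}{260},\qquad\frac1{1-\sigma'}=\frac{260}{187}<\frac75 .\qquad\square
$$

## 4. Conclusion

We have given a self-contained proof of the performance guarantee for non-monotonic feature selection, with the label factor restored in $B$. An exchange of weight between two features locates the support of the relaxed solution, and one rescaling turns the resulting matrix inequality into the approximation ratio. The proof covers every relaxed optimum for which the bound is defined, and every way of breaking ties. Under arbitrary tie-breaking, no smaller bound depending only on $\sigma\in(0,1)$ is valid.
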